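\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\set}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Ideal formulations of combinatorial disjunctive constraints\\ with nearly logarithmically many binary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial disjunctive constraint confines a vector to a union of $d$ faces of a simplex. Huchette and Vielma showed that it has an ideal formulation with $O(d)$ general inequalities and no auxiliary continuous variables, provided that integrality is replaced by a custom branching rule. We ask what can be done with ordinary binary variables, again with no auxiliary continuous variables. We prove that every such constraint has an ideal formulation with $O(\log d\log\log d)$ binary variables and $d^{O(1)}$ general inequalities. The construction uses expander codes, and the polynomial has very large degree. A simpler construction needs $O(\log^2 d)$ binary variables and $O(d\log^3 d)$ general inequalities. We also prove that the folklore bound of $\log_2 d$ binary variables cannot always be approached at polynomial size. For small fixed $\varepsilon>0$ and large $d$, there is a constraint on at most $d^3$ variables for which every such ideal formulation with at most $(1+\varepsilon)\log_2 d$ binary variables has $d^{\Omega(\log(1/\varepsilon))}$ general inequalities. Thus the worst-case number of binary variables needed in excess of $\log_2 d$ is determined up to a factor $O(\log\log d)$.
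\end{abstract}

\section{Introduction}

Let $T^1,\dots,T^d$ be subsets of $\{1,\dots,n\}$, and require a vector $\lambda$ of convex multipliers to have its support inside one of them. This is a \emph{combinatorial disjunctive constraint}~\cite{HV-comb}. Any union of $d$ polytopes given by their vertices can be modeled this way, including the graph of a piecewise linear function.

One would like four things from a mixed-integer programming (MIP) formulation of such a constraint. It should be \emph{ideal}, meaning that the extreme points of its linear programming (LP) relaxation satisfy the integrality conditions. It should have few inequalities, few integer variables, and no auxiliary continuous variables. The logarithmic formulation of Vielma and Nemhauser~\cite{VN} achieves all four for univariate piecewise linear functions. Later work has pursued the same goals for other structured families~\cite{HV-comb,HV-geom,HV-pwl,KH,LHH,V-emb}.

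For an arbitrary constraint, each of the standard constructions gives something up. At least $\lceil\log_2 d\rceil$ integer variables are necessary when no set $T^i$ contains another~\cite{HV-comb,LVZ}. A big-$M$ formulation meets this bound with $O(d)$ inequalities, but it need not be ideal. The disaggregated logarithmic formulation meets the bound and is ideal, but it has $\sum_i|T^i|$ auxiliary continuous variables~\cite{V-survey}. The embedding formulations of~\cite{HV-branch,HV-geom,V-emb} can meet the bound, are ideal, and have no such variables. The general estimate for their number of inequalities is then $d^{O(\log d)}$.

Huchette and Vielma~\cite{HV-branch} proposed giving up integrality instead. They restrict two control variables to $d$ points of a parabola and enforce this by a custom branching rule. The result is an ideal formulation with $O(d)$ general inequalities for every combinatorial disjunctive constraint. They contrast it with the very large formulations that binary encodings tend to produce. This raises the question of how much it really costs to insist on binary variables.

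There is a good reason to insist. Fixing binary variables selects a face of the LP relaxation, so an ideal binary formulation stays ideal at \emph{every node} of a branch-and-bound tree. General integer variables carry no such guarantee, and neither does the parabola. For instance, if $T^i=\{i\}$, then restricting the control variables to the hull of the first three points of the parabola still allows $\lambda_4>0$.

We answer the question up to a doubly logarithmic factor. All formulations below have no auxiliary continuous variables.

\begin{itemize}
\item \textbf{Polynomial size with nearly logarithmically many binary variables.} Every combinatorial disjunctive constraint has an ideal formulation with $O(\log d\log\log d)$ binary variables and $d^{O(1)}$ general inequalities. The construction uses expander codes~\cite{SS,Tanner} and the clustering of their approximate codewords, a property we take from~\cite{AB,ABN}.
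\item \textbf{Nearly linear size.} With $O(\log^2 d)$ binary variables, $O(d\log^3 d)$ general inequalities suffice. Up to logarithmic factors, binary variables therefore match the formulation on the parabola.
\item \textbf{A lower bound beyond the logarithmic one.} For every $\kappa$ there is an $\varepsilon>0$ such that, for large $d$, ideal binary formulations with at most $d^\kappa$ general inequalities need more than $(1+\varepsilon)\log_2 d$ binary variables in the worst case. The bound covers all ideal binary formulations, whether or not they come from an embedding. Its proof adapts the method of B\'ar\'any and P\'or~\cite{BP} for counting facets of random 0/1 polytopes.
\end{itemize}

The closest earlier lower bounds address different questions. Vielma~\cite{V-emb} bounds the size of embedding formulations for univariate piecewise linear functions. Conforti, Di Summa and Faenza~\cite{CDF} bound the total number of additional variables needed for a union of two polytopes given by inequalities.

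\section{Preliminaries}

We write $\set{d}=\{1,\dots,d\}$, and $\log$ has base two. Let $\Delta^n=\{\lambda\in\R^n_+:\sum_v\lambda_v=1\}$, with vertices $\ee^v$. Let $\calT=(T^i)_{i=1}^d$ be a family of nonempty sets whose union is $\set n$. It defines the constraint
\[
\lambda\in S(\calT)=\{\lambda\in\Delta^n:\supp(\lambda)\subseteq T^i\text{ for some }i\in\set d\}.
\]
We call the indices $i\in\set d$ \emph{alternatives} and the indices $v\in\set n$ \emph{components}.

\begin{definition}
A \emph{binary formulation} of $\calT$ with $r$ \emph{control variables} is a polytope $R\subseteq\Delta^n\times[0,1]^r$ such that
\[
S(\calT)=\{\lambda:(\lambda,z)\in R\text{ for some }z\in\{0,1\}^r\}.
\]
It is \emph{ideal} if $z$ is binary at every extreme point $(\lambda,z)$ of $R$. Its \emph{size} is the least number of \emph{general inequalities} that must be added to $(\lambda,z)\in\Delta^n\times[0,1]^r$ to describe $R$. An equation counts as two inequalities.
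\end{definition}

\subsection{Sets of codes}

An embedding formulation assigns one binary code to each alternative and uses no other binary points. We instead assign a set of codes to each component. Most of these codes will be unnecessary for validity, and their purpose is to simplify the convex hull.

Given nonempty sets $X_1,\dots,X_n\subseteq\{0,1\}^r$, define the 0/1 polytope
\[
R(X)=\Conv\Big(\bigcup_{v=1}^n\{\ee^v\}\times X_v\Big).
\]
The next lemma is the Cayley trick~\cite{HRS}. Its inequalities have the same form as those in~\cite[Theorem 1]{HV-branch}.

\begin{lemma}\label{lem:cayley}
Let $\lambda\in\Delta^n$.
\begin{enumerate}
\item[(a)] For $z\in\{0,1\}^r$, we have $(\lambda,z)\in R(X)$ if and only if $z\in X_v$ for all $v\in\supp(\lambda)$.
\item[(b)] Let $Z\subset\R^r$ be a full-dimensional polytope that has each $\Conv(X_v)$ as a Minkowski summand. For $z\in\R^r$, we have $(\lambda,z)\in R(X)$ if and only if
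\begin{equation}\label{eq:system}
c\cdot z\le\sum_{v=1}^n\lambda_v\max_{x\in X_v}c\cdot x\qquad\text{for every outer facet normal $c$ of $Z$.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The slice of $R(X)$ at $\lambda$ is $\sum_v\lambda_v\Conv(X_v)$. Part (a) follows because a binary point is an extreme point of the cube.

The slice is described by the inequalities in~\eqref{eq:system} taken over all $c\in\R^r$. Each $c$ lies in the normal cone of a vertex of $Z$, and this cone is generated by facet normals. The support function of every summand of $Z$ is linear on the cone. Hence the inequality for $c$ is a nonnegative combination of those for the facet normals.
\end{proof}

\subsection{Summary of main results}

\begin{theorem}\label{thm:upper}
Every combinatorial disjunctive constraint with $d\ge4$ alternatives has ideal binary formulations with
\begin{enumerate}
\item[(a)] $O(\log d\log\log d)$ control variables and size $d^{O(1)}$;
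\item[(b)] $O(\log d)$ control variables and size $d^{O(\log\log d)}$;
\item[(c)] $O(\log^2 d)$ control variables and size $O(d\log^3 d)$.
\end{enumerate}
The implied constants are absolute, so the bounds do not depend on $n$. If $\chi$ of the sets $T^i$ cover $\set n$, then $O(\log d+\log\chi\log\log d)$ control variables suffice in~(a).
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for every sufficiently large $d$, some combinatorial disjunctive constraint with $d$ alternatives and at most $d^3$ components has the following property. If $\sqrt{\log d}\le s\le c_0\log d$, then every ideal binary formulation of it with at most $\log d+s$ control variables has size at least
\[
\Big(\frac{c_0\log d}{s}\Big)^{(\log d)/2}.
\]
\end{theorem}

For $s=\varepsilon\log d$ this bound equals $d^{\frac12\log(c_0/\varepsilon)}$. Together with Theorem~\ref{thm:upper}(a), it gives the following.

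\begin{corollary}\label{cor:surplus}
Let $r_\kappa(d)$ be the least $r$ such that every combinatorial disjunctive constraint with $d$ alternatives has an ideal binary formulation with at most $r$ control variables and size at most $d^\kappa$. For every sufficiently large constant $\kappa$ there is an $\varepsilon>0$ such that, for all large $d$,
\[
\varepsilon\log d\ \le\ r_\kappa(d)-\log d\ \le\ O(\log d\log\log d).
\]
\end{corollary}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, using the building blocks of Section~\ref{sec:selectors}. The constraint in Theorem~\ref{thm:lower} is defined in Section~\ref{sec:instance} and analyzed in Section~\ref{sec:lowerproof}.

\section{Selectors}\label{sec:selectors}

Color each component by one alternative that contains it. A support whose components all have the same color is then automatically feasible. So it is enough to enforce the constraint on supports that contain at least two colors. The following object does this.

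\begin{definition}
A \emph{$(d,q)$-selector} of dimension $r$ consists of points $h^1,\dots,h^d\in\{0,1\}^r$ and sets $Y(a,I)\subseteq\{0,1\}^r$, indexed by $q$ colors $a$ and the nonempty sets $I\subseteq\set d$, with two properties.
\begin{enumerate}
\item[(S1)] If $i\in I$, then $h^i\in Y(a,I)$.
\item[(S2)] If $Y(a_1,I_1),\dots,Y(a_k,I_k)$ have a common point and $a_1,\dots,a_k$ are not all equal, then $I_1,\dots,I_k$ have a common element.
\end{enumerate}
The \emph{size} of the selector is the number of facets of $Z=[0,1]^r+\sum_{a,I}\Conv(Y(a,I))$.
\end{definition}

To bound the size, we use the fact that the face of $Z$ maximizing a linear function is the sum of the corresponding faces of the summands.

\subsection{The parity selector}

\begin{proposition}\label{prop:parity}
For $d\ge4$ there is a $(d,2)$-selector of dimension $O(\log d)$ and size $O(d\log^2 d)$.
\end{proposition}

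\begin{proof}
Take the least $r\ge3$ with $2^r\ge4rd$, so that $2^r=O(d\log d)$. The shortened extended Hamming code of length $r$ has at least $2^r/(4r)$ words. They have even weight and pairwise Hamming distance at least four. Let $h^1,\dots,h^d$ be $d$ of them, and put
\[
Y(1,I)=\{x\text{ of odd weight}\}\cup\{h^i:i\in I\},\qquad
Y(2,I)=\{x\text{ of even weight}\}\setminus\{h^i:i\notin I\}.
\]
A point that lies in sets of both colors is some $h^i$. Also, $h^i\in Y(a,I)$ exactly when $i\in I$. This gives (S1) and (S2).

Let $c$ be a facet normal of $Z$, and let $x^*$ maximize $c$ over $\{0,1\}^r$. The \emph{loss} $c\cdot(x^*-x)$ of a binary point $x$ is the sum of $|c_j|$ over the coordinates where $x$ and $x^*$ differ. Order the coordinates so that $|c_1|\le|c_2|\le\dots\le|c_r|$.

We claim that every maximizer over any $Y=Y(a,I)$ agrees with $x^*$ in each coordinate $j$ with $|c_j|>|c_2|$. This is clear if $Y$ has a point of loss at most $|c_2|$. Such a point exists if $x^*\in Y$, and it exists if $a=1$. It also exists if $a=2$ and $x^*$ has odd weight, because flipping coordinate 1 and flipping coordinate 2 cannot both produce a point $h^i$. In the remaining case, $a=2$ and $x^*$ is a deleted point $h^i$. Flipping both coordinates then gives a point of $Y$ with loss $|c_1|+|c_2|$. Every point of $Y$ differs from $x^*$ in at least two coordinates, so the claim holds again.

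If some $|c_j|>|c_2|$, then coordinate $j$ is constant on the facet, so $c$ is a multiple of $\ee^j$. Otherwise $|c_2|=\dots=|c_r|>0$. The ordering of all losses is then the same for every value of $|c_1|$ strictly between $0$ and $|c_2|$. A facet has only one normal direction, so $|c_1|\in\{0,|c_2|\}$. Hence $Z$ has at most $2r+2^r+r2^{r-1}=O(d\log^2 d)$ facets.
\end{proof}

\subsection{The expander selector}\label{sec:expander}

Parity distinguishes only two colors. We now distinguish exponentially many.

\begin{proposition}\label{prop:expander}
There is a constant $N_0$ such that, for all integers $d\ge2$ and $N\ge N_0$, there is a $(d,2^N)$-selector of dimension $O(N+\log d)$ and size at most $d^{O(1)}N^{O(N)}$.
\end{proposition}

We need a 16-regular multigraph in which small sets span few edges. Give each node $l\in\set N$ sixteen \emph{ports} $(l,1),\dots,(l,16)$. The graph is a perfect matching of the ports, so it has $8N$ edges. An edge is \emph{inside} $U\subseteq\set N$ if both of its ports belong to nodes of $U$. The following standard fact is proved in Section~\ref{sec:graphproof}.

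\begin{lemma}\label{lem:graph}
Let $\eta=2^{-42}$. For every $N$ there is a perfect matching of the ports such that every $U\subseteq\set N$ with $|U|\le\eta N$ has at most $3|U|/2$ edges inside it.
\end{lemma}

Fix such a matching, and set
\[
N_0=5/\eta,\qquad J=45/\eta,\qquad B=\Big\lceil\frac{\log d}{3N}\Big\rceil,\qquad\sigma=\lfloor\eta N/5\rfloor,\qquad\rho=2\sigma+1.
\]

\paragraph{Configurations.}
Let $\calK\subset\{0,1\}^{16}$ be the extended Hamming code, which is linear of dimension 11 and has minimum distance four. A \emph{configuration} $x$ assigns to each node $l$ a \emph{block} $x_l=(x_{l,1},\dots,x_{l,B})\in\calK^B$. Write $\dist(x,x')$ for the number of nodes at which the blocks of $x$ and $x'$ differ.

For a port $\pi=(l,k)$, let $x[\pi]\in\{0,1\}^B$ list the $k$-th bits of $x_{l,1},\dots,x_{l,B}$. An edge $\{\pi,\pi'\}$ is \emph{broken} in $x$ if $x[\pi]\ne x[\pi']$. We call $x$ a \emph{codeword} if it has no broken edge, and a \emph{near-codeword} if it has at most $\sigma$. The codewords form a Tanner code of dimension at least $11NB-8NB\ge\log d$. We may therefore fix distinct codewords $g^1,\dots,g^d$.

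The next lemma is the clustering property of~\cite{AB,ABN}, in the form we need.

\begin{lemma}\label{lem:gap}
If $x$ and $x'$ have $b$ and $b'$ broken edges, then $\dist(x,x')\le b+b'$ or $\dist(x,x')>\eta N$.
\end{lemma}

\begin{proof}
Let $U$ be the set of nodes where $x$ and $x'$ differ, and suppose $|U|\le\eta N$. Each node of $U$ has at least four ports with $x[\pi]\ne x'[\pi]$. At most $3|U|$ ports lie on edges inside $U$. So at least $|U|$ edges join a port where $x$ and $x'$ differ to a port outside $U$, where they agree. Each such edge is broken in $x$ or in $x'$.
\end{proof}

In particular, the $g^i$ are at pairwise distance greater than $\eta N$. Extend them to a maximal set $G$ of near-codewords with this property, and call its elements \emph{centers}. Since $\eta N\ge4\sigma+1$, distinct centers are at distance at least $2\rho$. The triangle inequality gives the first fact below. Maximality and Lemma~\ref{lem:gap} give the second.
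\begin{enumerate}
\item[(G1)] A configuration at distance exactly $\rho$ from some center is at distance at least $\rho$ from all centers.
\item[(G2)] Every near-codeword is at distance less than $\rho$ from some center.
\end{enumerate}
For nonempty $I\subseteq\set d$, delete a ball around every center that does not encode an element of $I$:
\[
W(I)=\big\{x:\dist(x,g)\ge\rho\text{ for all }g\in G\setminus\{g^i:i\in I\}\big\}.
\]
Here $x$ ranges over all configurations, however many broken edges they have.

\paragraph{Colors.}
A color $a$ chooses, for each edge $e$ and each $j\in\set J$, one of the two ports of $e$. We denote this port by $a(e,j)$. Thus $a$ is a word with one letter per edge, over an alphabet of size $2^J$.

The fraction of words that agree with a given word on more than $\sigma$ edges is at most $2^{8N-J(\sigma+1)}\le2^{-N}$. We can therefore greedily choose $2^N$ colors, any two of which agree on at most $\sigma$ edges. For each of them define
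\[
\varphi_a(x)=\Big(x,\ \big(x[a(e,j)]\big)_{e,j}\Big)\in\{0,1\}^{(16+8J)NB},\qquad Y(a,I)=\varphi_a(W(I)).
\]
In words, we append $J$ copies of the value on each edge, and the color decides which end of the edge each copy is read from.

\begin{lemma}\label{lem:faces}
For these sets $Y(a,I)$, the polytope $Z$ has at most $2^{O(NB+N\log N)}$ faces.
\end{lemma}

We defer the proof to Section~\ref{sec:facesproof}. The reason for the bound is that a linear objective is obstructed by at most one deleted ball, and the cheapest way out of a ball is found by sorting the nodes.

\begin{proof}[Proof of Proposition~\ref{prop:expander}]
A codeword has no broken edge, so $h^i=\varphi_a(g^i)$ does not depend on $a$. If $i\in I$, then $g^i\in W(I)$. This proves (S1).

For (S2), let $x$ be the configuration in the first part of the common point. Then $x\in W(I_j)$ for every $j$, and $\varphi_a(x)=\varphi_{a'}(x)$ for two distinct colors $a,a'$. An edge on which these colors differ cannot be broken in $x$, so $x$ is a near-codeword. By (G2), some center $g$ has $\dist(x,g)<\rho$. The ball around $g$ is deleted from none of the sets $W(I_j)$. Hence $g=g^i$ for an index $i$ that lies in every $I_j$.

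The bounds on dimension and size follow from $NB\le N+\log d$ and Lemma~\ref{lem:faces}.
\end{proof}

\section{Ideal formulations with few binary variables}

\subsection{From selectors to formulations}\label{sec:upper}

We write the color of a component in base $q$ and use one selector for each digit. Combining ideal formulations over a common $\lambda$ in this way follows~\cite{HV-pwl,VN}.

\begin{proposition}\label{prop:compose}
Suppose that $\chi\ge2$ of the sets $T^i$ cover $\set n$, and that there is a $(d,q)$-selector of dimension $r$ and size $m$, where $q\ge2$. Let $F=\lceil\log\chi/\log q\rceil$. Then $\calT$ has an ideal binary formulation with $Fr$ control variables and size at most $Fm$.
\end{proposition}

\begin{proof}
Label the $\chi$ covering sets by distinct words of $F$ colors. For each component $v$, let $(a_1(v),\dots,a_F(v))$ be the label of one covering set that contains $v$. Put
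\[
I_v=\{i:v\in T^i\},\qquad X_v=Y(a_1(v),I_v)\times\dots\times Y(a_F(v),I_v).
\]
We check with Lemma~\ref{lem:cayley}(a) that $R(X)$ is a formulation. If $\supp(\lambda)\subseteq T^i$, then (S1) gives $(h^i,\dots,h^i)\in X_v$ for all $v\in\supp(\lambda)$. Conversely, suppose that the sets $X_v$ with $v\in\supp(\lambda)$ have a common point. If all these components have the same label, they lie in the same covering set. Otherwise their labels differ in some digit. Then (S2) gives an index $i$ common to their sets $I_v$, which means that $\supp(\lambda)\subseteq T^i$.

The formulation is ideal because $R(X)$ is a 0/1 polytope. Its slice at $\lambda$ is the Cartesian product of the $F$ polytopes $\sum_v\lambda_v\Conv(Y(a_f(v),I_v))$. By Lemma~\ref{lem:cayley}(b), each factor is described by $m$ inequalities that are linear in $(\lambda,z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
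We can always take $\chi\le d$. If $\chi=1$, then $S(\calT)=\Delta^n$ and there is nothing to prove. Otherwise we apply Proposition~\ref{prop:compose}.

For (a), use Proposition~\ref{prop:expander} with $N=\max\{N_0,\lceil\log d/\log\log d\rceil\}$. Then $N\log N=O(\log d)$, so the selector has dimension $O(\log d)$ and size $d^{O(1)}$. The number of factors satisfies
\[
F\le1+\frac{\log\chi\,\log\log d}{\log d}\le1+\log\log d.
\]
For (b), take $N=\max\{N_0,\lceil\log d\rceil\}$, so that $F=1$. For (c), use Proposition~\ref{prop:parity}, with $F\le\lceil\log d\rceil$.
\end{proof}

The formulation in (c) is explicit. In each factor one writes the inequality in~\eqref{eq:system} for every $c=\pm\ee^j$ and every $c\in\{0,\pm1\}^r$ with at most one zero entry.

\subsection{A constraint that needs additional variables}\label{sec:instance}

The constraint for Theorem~\ref{thm:lower} is built from random partitions of $\set d$. They must look random no matter how a formulation associates binary points with alternatives.

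A \emph{list system} of dimension $r$ is a family of pairwise disjoint sets $L_1,\dots,L_d\subseteq\{0,1\}^r$. Given a positive integer $k$, put
\[
\ell=\Big\lfloor\frac{d}{4kr^2}\Big\rfloor.
\]
A \emph{container} is the set of points of $\{0,1\}^r$ that satisfy some system of at most $\ell$ linear inequalities. A set $I\subseteq\set d$ is \emph{spread} if every container that meets $L_i$ for all $i\in I$ meets at least $d/2$ of the lists.

\begin{lemma}\label{lem:partitions}
Let $d$ be large and $k\le d^{0.9}$. There is a family of $O(d^2\log d)$ partitions of $\set d$ into $k$ nonempty parts with the following property. For every list system of dimension $r$ with $\log d\le r\le2\log d$, some partition in the family has all its parts spread.
\end{lemma}

\begin{proof}
Fix a list system, and put each $i\in\set d$ independently into a uniformly random part. For $r\ge2$, at most $2^{r^2}$ subsets of $\{0,1\}^r$ are defined by one linear inequality~\cite{Cover}. So there are at most $2^{r^2\ell}\le e^{d/(4k)}$ containers.

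Consider a container that misses more than $d/2$ lists. A given part avoids the indices of all these lists with probability at most $e^{-d/(2k)}$. Hence the probability that some part is not spread is at most $ke^{-d/(4k)}\le1/2$.

There are at most $2\log d\cdot(d+1)^{d^2}$ list systems in the stated range. By a union bound, $O(d^2\log d)$ independent random partitions serve all of them with positive probability. Finally, $\ell\ge1$, so the empty set is a container and spread sets are nonempty. We may therefore discard the partitions that have an empty part.
\end{proof}

Fix such a family for each power of two $k\le d^{0.9}$. The components of our constraint $\calT^\star$ are subsets of $\set d$, namely all parts of all these partitions, together with all singletons. The set $T^i$ consists of the components that contain $i$. There are $O(d^{2.9}\log d)$ components, which is at most $d^3$ for large $d$. The singletons ensure that no $T^i$ contains another.

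\subsection{Limitations}

We have not closed the factor $\log\log d$ in Corollary~\ref{cor:surplus}. In our construction it comes from the number of possible orderings of the nodes in Lemma~\ref{lem:faces}. The constants in parts (a) and (b) of Theorem~\ref{thm:upper} are far too large for computation, and we have not tested the formulation in part~(c). Theorem~\ref{thm:lower} uses the geometry of the cube and makes no claim about general integer variables.

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}\label{sec:graphproof}

Choose the matching uniformly at random. Fix a set $U$ of size $u$ with $1\le u\le\eta N$, and let $k=\lceil3u/2\rceil$. Fix $k$ ports of $U$ and reveal their partners in turn. At each step at least $8N$ partners are available, and at most $16u$ of them belong to $U$. So the $k$ ports lie on $k$ distinct edges inside $U$ with probability at most $(2u/N)^k$.

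The probability that some set of size $u$ has at least $k$ edges inside it is thus at most
\[
\Big(\frac{eN}{u}\Big)^u2^{16u}\Big(\frac{2u}{N}\Big)^{3u/2}\le\big(2^{19}\sqrt\eta\big)^u=4^{-u}.
\]
These bounds sum to less than one. \qed

\subsection{Proof of Lemma~\ref{lem:faces}}\label{sec:facesproof}

We attach a signature to each objective vector $c$, count the signatures, and show that the signature determines the face of $Z$ that maximizes $c$.

\paragraph{The signature.}
The \emph{pattern} $\alpha_l(a)\in\{0,1\}^{16\times J}$ of a color $a$ at node $l$ records, for each port of $l$ and each $j\in\set J$, whether the $j$-th copy of the port's edge is read from that port. The number of possible patterns is the constant $A=2^{16J}$. Every coordinate of $\varphi_a(x)$ is a bit of a single word $x_{l,b}$. Therefore
\[
c\cdot\varphi_a(x)=\sum_{l=1}^Nf_{l,\alpha_l(a)}(x_l),\qquad f_{l,\alpha}(x_l)=\sum_{b=1}^Bf_{l,\alpha,b}(x_{l,b}),
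\]
where the functions $f_{l,\alpha,b}:\calK\to\R$ are determined by $c$.

Let $M_{l,\alpha}\subseteq\calK^B$ be the set of maximizers of $f_{l,\alpha}$. When this set is a singleton, let $M'_{l,\alpha}$ be the set of blocks that attain the second largest value, and let $\gamma_{l,\alpha}>0$ be the \emph{gap} between the two values. The \emph{signature} of $c$ consists of the signs of the entries of $c$, the sets $M_{l,\alpha}$ and $M'_{l,\alpha}$, and the ordering of all the gaps, including ties.

\paragraph{Counting signatures.}
Fix $(l,\alpha)$. The set $M_{l,\alpha}$ is determined by the orderings, with ties, that the $B$ functions $f_{l,\alpha,b}$ induce on the fixed finite set $\calK$. If the best block is unique, a second best block differs from it in exactly one word. So $M'_{l,\alpha}$ is determined by those orderings and by the set of indices $b$ at which a change is cheapest. This gives $2^{O(B)}$ possibilities for each of the $AN$ pairs $(l,\alpha)$.

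The gaps have at most $(AN)^{AN}$ orderings, and there are $2^{O(NB)}$ sign vectors. In total there are $2^{O(NB+N\log N)}$ signatures.

\paragraph{The signature determines the face.}
The signs determine the face of the cube. Now fix $a$ and $I$, and drop the index $\alpha_l(a)$ from the notation. The maximizers over all configurations form the set $M=\prod_lM_l$. If $M$ meets $W(I)$, then the maximizers over $W(I)$ are exactly the points of $M\cap W(I)$.

Suppose that $M\cap W(I)=\emptyset$. Take $x^*\in M$ and a center $g$ whose ball is deleted from $W(I)$, with $\dist(x^*,g)<\rho$. These choices can be made knowing only $M$ and $I$. Let
\[
D=\{l:M_l\ne\{g_l\}\}.
\]
We claim that $|D|<\rho$. The configuration $x^*$ differs from $g$ only at nodes of $D$. If $|D|\ge\rho$, we could change further blocks of $x^*$ at nodes of $D$, one at a time and staying in $M$, until its distance from $g$ is exactly $\rho$. By (G1), the result would lie in $M\cap W(I)$, a contradiction.

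Now maximize over the larger set $\{x:\dist(x,g)\ge\rho\}\supseteq W(I)$. Each of its points differs from $g$ at $\rho-|D|$ or more nodes $l\notin D$, and it loses at least $\gamma_l>0$ at each of them. The maximizers are therefore exactly the configurations with
\begin{itemize}
\item $x_l\in M_l\setminus\{g_l\}$ for all $l\in D$;
\item $x_l\in M'_l$ on a set of $\rho-|D|$ nodes outside $D$ that have the smallest gaps, with ties broken in any way;
\item $x_l=g_l$ at all other nodes.
\end{itemize}
All of these are at distance exactly $\rho$ from $g$, so they lie in $W(I)$ by (G1). They are thus precisely the maximizers over $W(I)$.

In both cases the description uses only the signature. Hence the signature determines the maximizing face of every summand of $Z$, and so the maximizing face of $Z$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We find a face of the formulation that is a 0/1 polytope with few vertices. Many caps of the cube miss this polytope, and each of its inequalities can account for only a few of them. This plan, and the use of entropy to define the caps, come from work on random 0/1 polytopes~\cite{BP,DFM,Friedland,GGM}. Our polytope is chosen by the formulation and is not random. Containers, in the spirit of~\cite{KW}, make up for this.

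For $p\in(0,1)^r$ and $x\in\{0,1\}^r$, let $\mu_p(x)=\prod_jp_j^{x_j}(1-p_j)^{1-x_j}$. Put $\beta=1/(2\ln2)<0.73$.

\begin{lemma}\label{lem:caps}
There is a positive $w=O(\sqrt r)$ such that, with $\theta=\beta r+w$, the caps
\[
H_p=\{x\in\{0,1\}^r:\mu_p(x)\ge2^{-\theta}\}
\]
have the following properties.
\begin{enumerate}
\item[(a)] $|H_p\cap H_{p'}|\le2^\theta\exp(-\|p-p'\|_2^2/2)$. In particular, $|H_p|\le2^\theta$.
\item[(b)] For fixed $x$ and uniformly random $p$, we have $2^{\theta-r-2w-1}\le\Pr[x\in H_p]\le2^{\theta-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a),
\[
2^{-\theta}|H_p\cap H_{p'}|\le\sum_x\sqrt{\mu_p(x)\mu_{p'}(x)}=\prod_j\Big(\sqrt{p_jp'_j}+\sqrt{(1-p_j)(1-p'_j)}\Big).
\]
The square of the $j$-th factor is
\[
1-\Big(\sqrt{p_j(1-p'_j)}-\sqrt{p'_j(1-p_j)}\Big)^2\le1-(p_j-p'_j)^2\le e^{-(p_j-p'_j)^2},
\]
where the first inequality holds because the two square roots sum to at most one.

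For (b), the mean of $\mu_p(x)$ over $p$ is $2^{-r}$, so Markov's inequality gives the upper bound. For the lower bound, regard $2^r\mu_p(x)$ as a probability density in $p$. Under this density the $r$ factors of $\mu_p(x)$ are independent, each with density $2u$ on $(0,1)$. Thus $-\log\mu_p(x)$ has mean $\beta r$ and variance $O(r)$.

By Chebyshev's inequality, for a suitable $w=O(\sqrt r)$, the set of $p$ with $|{-\log\mu_p(x)}-\beta r|\le w$ has mass at least $1/2$. On this set $x\in H_p$, and the density is at most $2^{r+2w-\theta}$. So the set has volume at least $2^{\theta-r-2w-1}$.
\end{proof}

Let $R$ be an ideal binary formulation of $\calT^\star$ with size $m$ and at most $\log d+s$ control variables. By adding unused control variables, we may assume that it has exactly $r=\lceil\log d+s\rceil$ of them. Replace $s$ by $r-\log d$, which at most doubles it. For small $c_0$ we then have $\sqrt{\log d}\le s\le(\log d)/20$. Set
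\[
\Lambda=2^{s+2w+3},\qquad\Gamma=r\Lambda.
\]
Since $w=O(\sqrt r)=O(s)$, we have $\log\Gamma=O(s)$.

\paragraph{Step 1: faces and lists.}
For a component $I$, let $Q_I=\{z:(\ee^I,z)\in R\}$ and $V_I=Q_I\cap\{0,1\}^r$. The set $\{\ee^I\}\times Q_I$ is a nonempty face of $R$, so ideality gives $Q_I=\Conv(V_I)$. The polytope $Q_I$ is described by $m+2r$ inequalities.

If $I\cap I'=\emptyset$, then $V_I\cap V_{I'}=\emptyset$. Otherwise $(\ee^I+\ee^{I'})/2$ would be feasible, although no $T^i$ contains both components.

Let $L_i$ be the set of binary $z$ such that $(\lambda,z)\in R$ for some $\lambda$ with support exactly $T^i$. These sets form a list system. Indeed, a point of $L_i\cap L_j$ with $i\ne j$ would give, by averaging, a feasible $\lambda$ whose support contains both components $\{i\}$ and $\{j\}$.

Moreover, $V_I$ meets $L_i$ for every $i\in I$. To see this, take a sequence in $\Delta^n$ with supports exactly $T^i$ that converges to $\ee^I$. Infinitely many of its terms are feasible with the same binary $z$. Then $z\in L_i$, and $z\in V_I$ because $R$ is closed.

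\paragraph{Step 2: a small face in a large container.}
Let $k$ be the power of two with $2\Lambda2^\theta\le k<4\Lambda2^\theta$. For large $d$,
\[
\log k\le\beta r+s+O(\sqrt r)\le0.9\log d.
\]
By Lemma~\ref{lem:partitions}, there are $k$ pairwise disjoint components that are all spread. Their sets $V_I$ are disjoint, so one of them has $|V_I|\le2^r/k$. Fix this component $I$ and the $m+2r$ inequalities describing $Q_I$.

Start with $C=\{0,1\}^r$. While one of these inequalities is violated by more than $2^r/\ell$ points of $C$, delete the violating points from $C$. This stops after fewer than $\ell$ rounds, so the final set $C$ is a container. It contains $V_I$, so it meets $L_i$ for all $i\in I$. Since $I$ is spread and the lists are disjoint,
\begin{equation}\label{eq:large}
|C|\ge d/2=2^{r-s-1}.
\end{equation}
Also $\ell\ge d/(8kr^2)$ and $2^s\le\Lambda/8$. So the number of points of $C$ that violate any one inequality is at most
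\begin{equation}\label{eq:shallow}
2^r/\ell\le8kr^22^s\le4\Gamma^22^\theta.
\end{equation}

\paragraph{Step 3: many caps must be cut off.}
Call $p$ \emph{good} if $H_p\cap V_I=\emptyset$ and $|H_p\cap C|\ge2^\theta/\Lambda$. By Lemma~\ref{lem:caps} and~\eqref{eq:large}, the quantity $|H_p\cap C|$ has mean at least $2\cdot2^\theta/\Lambda$ and never exceeds $2^\theta$. So the second condition holds with probability at least $1/\Lambda$. The first condition fails with probability at most $|V_I|2^{\theta-r}\le1/(2\Lambda)$. The good points therefore have volume at least $1/(2\Lambda)$.

Let $p$ be good. The function $x\mapsto\log\mu_p(x)$ extends to an affine function $\psi$ on $\R^r$. We have $\psi<-\theta$ on $V_I$, and hence on $Q_I$. As $Q_I$ is nonempty, Helly's theorem gives at most $r$ of its inequalities that have no common solution with $\psi\ge-\theta$. Every point of $H_p$ violates one of them. So some inequality is violated by at least $2^\theta/\Gamma$ points of $H_p\cap C$. We say that this inequality \emph{serves} $p$.

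\paragraph{Step 4: one inequality serves few caps.}
Let $\delta^2=12\ln\Gamma$. Suppose that one inequality serves $t=\lceil9\Gamma^3\rceil\le10\Gamma^3$ points at pairwise Euclidean distance at least $\delta$. By Lemma~\ref{lem:caps}(a), any two of their caps share at most $2^\theta/\Gamma^6$ points. By inclusion--exclusion, the inequality is then violated by at least
\[
t\,\frac{2^\theta}{\Gamma}-\frac{t^2}{2}\,\frac{2^\theta}{\Gamma^6}\ge(9\Gamma^2-50)\,2^\theta
\]
points of $C$. Since $\Gamma\ge8$, this contradicts~\eqref{eq:shallow}.

The points served by one inequality are thus covered by at most $9\Gamma^3$ balls of radius $\delta$. Each ball has volume at most $(2\pi e\delta^2/r)^{r/2}$. Every good point is served, so
\[
m+2r\ \ge\ \frac{1}{18\Gamma^4}\Big(\frac{r}{2\pi e\delta^2}\Big)^{r/2}\ \ge\ \Big(\frac{c_1r}{s}\Big)^{r/2}
\]
for an absolute constant $c_1>0$. The last step uses $\delta^2=O(s)$ and $\Gamma=2^{O(r)}$.

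If $c_0$ is small enough, then $c_1r/s\ge4$, and for large $d$ we obtain
\[
m\ge\Big(\frac{c_1r}{2s}\Big)^{r/2}\ge\Big(\frac{c_1\log d}{2s}\Big)^{(\log d)/2}.
\]
Taking $c_0\le c_1/4$ accounts for the initial change in $s$ and proves the theorem. \qed

\end{document}
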